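# Sharp Limits of the Martingale Kernel Independence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale independence test mHSIC of Laumann, Liu and Barahona replaces permutations by a normal quantile. Its null theory covers a fixed law and fixed kernels. We determine how far the test extends beyond that setting. Our main theorem needs no moment assumptions. It shows that, given the unordered sample, mHSIC is asymptotically standard normal noise, generated by the order of the observations, plus the classical HSIC score divided by the square root of an explicit variance, typically $\log n$. Three thresholds follow, each with its exact constant. First, with Gaussian median-heuristic kernels and $p$ i.i.d. coordinates per variable, the test keeps its level if and only if $p=o(n\sqrt{\log n})$. This replaces the empirical rule $p\lesssim n^{0.875}$, and a change of centring removes the restriction. Second, the test has nontrivial power only once the normalised HSIC reaches order $\sqrt{\log n}/n$, against $1/n$ for the classical score. Third, the kernels may be chosen among $M$ candidates on the test data, by any rule that ignores the order of the observations, if and only if $\log M=o(\sqrt{\log n})$.

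## 1 Introduction

The Hilbert–Schmidt Independence Criterion (HSIC) of Gretton et al. (2008) measures dependence by a kernel distance between a joint law and the product of its marginals. For an i.i.d. sample $Z_i=(X_i,Y_i)$, $i\le n$, let $K_X,K_Y$ be the Gram matrices and $H=I_n-\frac1n\mathbf 1\mathbf 1^\top$. Let $\Pi$ be the Hadamard product $(HK_XH)\circ(HK_YH)$ with its diagonal set to zero. The classical approach weights all entries equally, which leads to the score

$$D=\frac{\mathbf 1^\top\Pi\mathbf 1}{\|\Pi\|_F}.$$

Its null limit depends on the data law. Following the two-sample test of Chatterjee and Ramdas (2025), Laumann, Liu and Barahona (2026) instead define mHSIC as

$$\eta=\frac{\sum_i u_i}{(\sum_i u_i^2)^{1/2}},\qquad u_i=\frac1i\sum_{j<i}\Pi_{ij},\tag{1}$$

and reject independence when $\eta>z_{1-\alpha}$. They obtain a standard normal null limit for a fixed law and fixed kernels.

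Their experiments go beyond that theorem in three ways. The ambient dimension is comparable to $n$, where they observe inflated type-I error and suggest $p\lesssim n^{0.875}$ as a safe range. The power is reported to match that of the permutation test. The kernels are fitted to the test data. We find the exact limit in each direction, starting from one description of the statistic.

1. **Conditional law.** Given the unordered sample, $\eta$ is approximately $\mathcal N(D/\sqrt v,1)$, where $v\le\log n$ is an explicit function of $\Pi$ (Theorem 3).
2. **Ambient dimension.** For dimensions $1\ll p,q\ll n^2$, the null law is shifted by $c\sqrt{pq}/(n\sqrt{\log n})$, with $c$ explicit. With U-centring there is no shift, however fast the dimensions grow (Theorem 7).
3. **Power.** Write $\Phi$ for the normal distribution function and $\sigma$ for the root mean square of the centred-kernel product. The power is $\Phi\big(n\,\mathrm{HSIC}/(\sigma\sqrt{\log n})-z_{1-\alpha}\big)+o(1)$ (Theorem 9).
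4. **Kernel selection.** After selection among $M$ kernels, with $\log M=O(\sqrt{\log n})$, the worst-case size is $\Phi(2\log M/\sqrt{\log n}-z_{1-\alpha})+o(1)$ (Theorem 10).

The main technical step is to analyse (1) for a fixed matrix whose rows and columns are put in random order. Empirical centring and data-driven kernels destroy the martingale property in the data, but they leave the order of the observations uniform. To avoid moment assumptions, we attach to each entry the first row in which an entry of its size, with rows as heavy as its own, is likely to occur. An entry attached to row $t$ contributes its square times $\log(n/t)$ to the variance.

## 2 Related Work

Normal calibration by sample splitting is due to Kim and Ramdas (2024) and, for independence, Shekhar et al. (2023). The closest earlier limit theorem for (1) is Theorem 4 of Chatterjee and Ramdas (2025). It allows the kernel to vary with $n$, provided two kurtosis parameters are $o(\log^2n)$. Our Theorem 2 relaxes these conditions to $o(n^2)$ and $o(n)$. Their Remark 6 raises the question of data-dependent kernels, which Corollary 5 answers. Li, Cai and Hu (2026) prove a strong approximation for the same row-weighted sum and quantify its logarithmic variance inflation. The scale $\sqrt{\log n}/n$ is therefore already visible in their work, which treats fixed kernels without empirical centring. The high-dimensional bias of double centring and its removal by U-centring are due to Székely and Rizzo (2013, 2014) in the setting of distance correlation. The linearisation of high-dimensional Gram matrices follows El Karoui (2010) and Zhu et al. (2020). Biggs et al. (2023) use kernels fitted to the pooled sample within permutation tests. Our proofs also use the permutation variance formula of Daniels (1944) and Mantel (1967), and a truncation of entries and rows in the style of Giné and Zinn (1992).

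## 3 Background

Let $\phi,\psi$ be the feature maps of $k_X,k_Y$ into separable Hilbert spaces, with mean embeddings $\mu_X,\mu_Y$. Put

$$\xi_i=(\phi(X_i)-\mu_X)\otimes(\psi(Y_i)-\mu_Y),\qquad \mathrm{HSIC}=\|\mathbb E\xi_1\|^2,\qquad \sigma^2=\mathbb E\langle\xi_1,\xi_2\rangle^2 .$$

The null hypothesis $H_0$ is that $X$ and $Y$ are independent. Laws and kernels may depend on $n$, and $z$ is any fixed real number. We set $0/0=0$ in (1) and write $C$ for absolute constants.

A matrix computed from a sample is *equivariant* if reordering the sample reorders its rows and columns in the same way. The matrix $\Pi$ is equivariant whenever the kernels are chosen without reference to the order of the observations. In that case

$$\mathbb P(\eta>z)=\mathbb E\,\mathbb P_\pi(\eta>z),\tag{2}$$

where $\mathbb P_\pi$ holds $\Pi$ fixed and evaluates (1) on $(\Pi_{\pi_i\pi_j})$ for a uniform permutation $\pi$.

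We use two published results.

- **Martingale central limit theorem** (McLeish, 1974; in this form, Gänssler and Häusler, 1986). If a martingale-difference array satisfies $\mathbb E\max_i|d_{ni}|\to0$ and $\sum_id_{ni}^2\to1$ in probability, then $\sum_id_{ni}\xrightarrow{d}\mathcal N(0,1)$.
- **Chi-square tails** (Laurent and Massart, 2000). Let $g_k$ be independent standard normal variables and $\lambda_k\ge0$ summable. Then $\sum_k\lambda_k(g_k^2-1)$ exceeds $2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ with probability at most $e^{-x}$. It falls below $-2\|\lambda\|_2\sqrt x$ with probability at most $e^{-x}$.

## 4 The conditional law of the martingale HSIC

### 4.1 Definition of the logarithmic variance

Let $h$ be a symmetric kernel on a probability space, and let $U,U'$ be independent draws from that space. Assume $s^2=\mathbb Eh(U,U')^2\in(0,\infty)$. Define

$$r(a)=\mathbb Eh(a,U),\qquad \rho(a)^2=\mathbb Eh(a,U)^2,\qquad t(a,b)=\max\Big\{1,\frac{|h(a,b)|}{s},\frac{\rho(a)^2}{s^2},\frac{\rho(b)^2}{s^2}\Big\}.$$

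The *score*, the *linear part* and the *logarithmic variance* are

$$D=\frac{n\,\mathbb Eh}{s},\qquad Q=\frac{n\,\mathbb Er^2}{s^2},\qquad v=\mathbb E\Big[\frac{h^2}{s^2}\log_+\frac nt\Big].\tag{3}$$

We also write $\kappa=\mathbb Eh^4/s^4$ and $\kappa'=\mathbb E\rho^4/s^4$, so that $1\le\kappa'\le\kappa$.

For a symmetric $n\times n$ matrix, these quantities refer to the uniform law on $\{1,\dots,n\}$, with $h$ equal to the matrix after its diagonal is set to zero. Thus $s=\|\Pi\|_F/n$ and $Q=\|\Pi\mathbf 1\|^2/\|\Pi\|_F^2$, and $D$ is the classical score of Section 1. All are computable in $O(n^2)$ operations.

**Lemma 1 (Size of the logarithmic variance).**

$$\log\frac{n}{4\kappa}\le\log\frac{n}{1+\sqrt\kappa+2\kappa'}\le v\le\log n .$$

*Proof.* The upper bound holds because $t\ge1$. Under the probability measure with density $h^2/s^2$, the mean of $t$ is at most $1+\mathbb E|h|^3/s^3+2\kappa'\le1+\sqrt\kappa+2\kappa'$. Apply Jensen's inequality to $\log(n/t)$. ∎

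### 4.2 Limit distribution

We first treat independent sampling.

**Theorem 2 (Independent sampling).** Let the kernel and the probability space depend arbitrarily on $n$, with $(1+Q)/v\to0$. Let $U_1,\dots,U_n$ be i.i.d. and $u_i=\frac1i\sum_{j<i}h(U_i,U_j)$. Then

$$\frac{s^{-1}\sum_iu_i-D}{\sqrt v}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sum_iu_i^2}{s^2v}\xrightarrow{P}1.\tag{4}$$

*Proof sketch.* In row $i$, keep only the pairs with $t\le i$. Pairs with $t$ much larger than $i$ are unlikely to occur in any row, and pairs with $t$ comparable to $i$ carry bounded total variance. The truncated sum of squares concentrates at $s^2v$, and the largest increment is negligible. The full proof is in Appendix A.

A degenerate kernel has $D=Q=0$. By Lemma 1, the self-normalised sum is then asymptotically standard normal whenever $\kappa=o(n^2)$ and $\kappa'=o(n)$.

Our main theorem concerns a fixed data set.

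**Theorem 3 (Conditional law of mHSIC).** Let $\Pi$ be a deterministic nonzero symmetric $n\times n$ matrix with zero diagonal.

(a) Along every sequence of such matrices with $(1+Q)/v\to0$, the limits (4) hold under $\mathbb P_\pi$. Consequently

$$\mathbb P_\pi(\eta>z)-\Phi\big(D/\sqrt v-z\big)\to0 .$$

(b) If $n\ge4$ and $D>0$, then $\mathbb P_\pi(\eta\le z)\le C(1+z^2)(\log n+Q)/D^2$.

*Proof sketch.* Couple the permutation to i.i.d. uniform indices by redrawing at collisions. This changes the numerator and the denominator of (1) by $O_P(s\sqrt{1+Q})$, so Theorem 2 applies. Part (b) is a second-moment bound. The full proof is in Appendix B.

The sequence in (a) is arbitrary, so the error is uniformly small over matrices with small $(1+Q)/v$. The theorem therefore applies, through (2), to equivariant random matrices that satisfy its hypothesis in probability. If also $D=o_P(\sqrt v)$, two analysts who shuffle the same data independently obtain asymptotically independent $p$-values.

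**Remark 4 (The role of $v$).** One cannot replace $v$ by $\log n$ in general. For a $\pm1$-signed adjacency matrix of a $k$-regular graph with zero row sums, $Q=0$ and $v=\frac12\log(nk)$. Nor can $v\to\infty$ be dropped. A matrix with one nonzero pair has $Q=1$, $v=\frac12\log2$ and $|\eta|=1$.

**Corollary 5 (Data-dependent kernels in mMMD).** In the two-sample problem, take

$$\Pi_{ab}=k(X_a,X_b)-k(X_a,Y_b)-k(X_b,Y_a)+k(Y_a,Y_b)\qquad(a\ne b),$$

where $k$ is any function of the unordered, unlabelled pooled sample. If the two laws agree and $v\to\infty$ in probability, then $\eta\xrightarrow{d}\mathcal N(0,1)$.

*Proof.* Exchanging $X_a$ with $Y_a$ preserves the law of the data, the kernel and $v$. It changes the sign of row and column $a$. Averaging over independent exchanges gives $\mathbb ED^2\le2$ and $\mathbb EQ\le1$. Apply Theorem 3(a). ∎

## 5 The ambient dimension

### 5.1 Null distribution with marginally fitted kernels

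Let $A$ be a symmetric equivariant function of the $X$-sample alone, and $B$ one of the $Y$-sample alone. Assume that their off-diagonal parts are nonzero with probability tending to one. Let $\Pi$ be the off-diagonal part of $A\circ B$. This covers any centring, the median heuristic, rank transforms and marginally learned features.

**Theorem 6 (Null distribution).** Under $H_0$, suppose that $\kappa(A)\kappa(B)=o_P(n)$ and $Q(A)Q(B)=O_P(n)$. Put $\beta=D(A)D(B)/n$. Then $v=v(\Pi)\to\infty$ in probability, and

$$\mathbb P(\eta>z)=\mathbb E\,\Phi\big(\beta/\sqrt v-z\big)+o(1).$$

If $\kappa(A)\kappa(B)=O_P(1)$, then $v=\log n+O_P(1)$.

*Proof sketch.* Under $H_0$ the pairing of the two samples is also uniform. Its first two moments give $D(\Pi)=(1+o_P(1))\beta+O_P(1)$ and $Q(\Pi)=O_P(1)$. The full proof is in Appendix C.

The rows of $A=HK_XH$ sum to zero when the diagonal is included. Hence

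$$D(A)=-\frac{\operatorname{tr}A}{n\,s(A)},\qquad Q(A)=\frac{\sum_aA_{aa}^2}{n^2s(A)^2}.\tag{5}$$

Both $D(A)$ and $D(B)$ are therefore negative, and the bias $\beta$ favours rejection. For uniformly bounded kernels with $s(A),s(B)$ bounded away from zero, $\beta=O_P(1)$ and the limit is standard normal, however the kernels were fitted to the marginals.

### 5.2 The dimension threshold

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be independent. Suppose each has i.i.d. coordinates from a fixed nondegenerate law with finite sixteenth moment. This includes the bivariate null experiments of Laumann et al. for each of their noise laws. On each sample use the kernel $\exp(-\gamma\|x-x'\|^2/\mathrm{med}^2)$, where $\mathrm{med}$ is the median pairwise distance and $\gamma>0$ is fixed.

The *U-centred* version of a Gram matrix $K$ has off-diagonal entries

$$K_{ab}-\frac{K_{a\cdot}+K_{b\cdot}}{n-2}+\frac{K_{\cdot\cdot}}{(n-1)(n-2)},$$

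where dots denote sums that omit the diagonal.

**Theorem 7 (Sharp dimension threshold).** Let $p,q\to\infty$ with $n$, at arbitrary rates, and put $c=((e^\gamma-1)/\gamma)^2$. Then $\mathbb P(\eta>z)=\Phi(\Delta_n-z)+o(1)$, where

$$\Delta_n=\frac{n}{\sqrt{\log n}}\Big(1+\frac{n^2}{cp}\Big)^{-1/2}\Big(1+\frac{n^2}{cq}\Big)^{-1/2}.\tag{6}$$

In particular, the size of mHSIC tends to $\alpha$ if and only if

$$\min(p,n^2)\min(q,n^2)=o(n^2\log n).$$

If both Gram matrices are U-centred instead, then $\eta\xrightarrow{d}\mathcal N(0,1)$ for all such $p,q$.

*Proof sketch.* Off the diagonal, $HK_XH$ is close to $-(1-e^{-\gamma})/n+\gamma e^{-\gamma}\langle X_a,X_b\rangle/p$ for standardised coordinates. Insert this in (5). U-centring removes the constant term. The full proof is in Appendix C.

For $p=q\sim\lambda n\sqrt{\log n}$, the size tends to $\Phi(c\lambda-z_{1-\alpha})$. It takes every value in $(\alpha,1)$ as $\lambda$ ranges over $(0,\infty)$.

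### 5.3 Comparison with the reported experiments

This comparison is only an illustration. For $p=q=500$ and $\alpha=0.05$, Laumann et al. report a type-I rate of $0.36$ at $n=500$ and $0.07$ at $n=16{,}000$, each from $1{,}000$ trials. They do not state $\gamma$.

With $\gamma=1$, formula (6) gives $0.32$ and $0.053$. If $\log n$ is replaced by the asymptotically equivalent sum of squared weights $\sum_{i\le n}(i-1)/i^2$, it gives $0.36$ and $0.053$.

## 6 Power and kernel selection

We now allow the kernels to be selected using the pairing of $X$ with $Y$.

**Assumption 8 (Kernel library).** For each $n$ there are $M=M_n$ deterministic pairs of positive-definite kernels, all bounded by one. Their values of $\sigma$ satisfy $\min_{\ell\le M}\sigma_\ell\ge n^{-o(1)}$. The statistic $\eta$ uses pair $\hat\ell$, where $\hat\ell$ is any function of the unordered collection $\{Z_1,\dots,Z_n\}$.

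Write $\delta_\ell=n\,\mathrm{HSIC}_\ell/(\sigma_\ell\sqrt{\log n})$.

**Theorem 9 (Power).** Under Assumption 8, suppose $\log M=o(\sqrt{\log n})$. Then, under null and alternative laws alike,

$$\mathbb P(\eta>z)=\mathbb E\,\Phi(\delta_{\hat\ell}-z)+o(1).$$

If $\hat\ell$ maximises the classical score $D$, this equals $\Phi(\max_\ell\delta_\ell-z)+o(1)$.

Thus choosing the kernel that looks most dependent preserves the asymptotic level and attains the power of the best kernel in the library.

For $M=1$ the theorem is a lower bound: the power tends to $\alpha$ whenever $\mathrm{HSIC}/\sigma=o(\sqrt{\log n}/n)$. By contrast, $D$ is tight under $H_0$ and diverges once $n\,\mathrm{HSIC}/\sigma\to\infty$ (Appendix D). For example, let $X,Y$ be uniform signs with correlation $n^{-1/2}(\log n)^{1/8}$, and use fixed Gaussian kernels. Then $n\,\mathrm{HSIC}/\sigma=(\log n)^{1/4}$. A threshold on $D$ separates this law from independence with vanishing errors, while the power of mHSIC tends to $\alpha$.

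**Theorem 10 (Sharp selection threshold).** Under Assumption 8 and $H_0$, suppose $\log M/\sqrt{\log n}\to\lambda\in[0,\infty)$. Then

$$\limsup_{n\to\infty}\mathbb P(\eta>z)\le\Phi(2\lambda-z).$$

The bound is attained in the following example. Let $X$ be uniform on $\{\pm1\}^M$ and $Y$ an independent uniform sign. Pair $\ell$ applies a fixed Gaussian kernel to the $\ell$-th coordinate of $X$ and to $Y$, and $\hat\ell$ maximises $D$.

Hence $z_{1-\alpha}+2\lambda$ is the smallest critical value that is asymptotically valid for all such libraries and selection rules.

*Proof sketch for Theorems 9 and 10.* Theorem 3 holds for all kernels in the library at once, so selection acts only through $D$. Under $H_0$, each score has an upper tail no heavier than $e^{-(1+o(1))x/2}$ in the relevant range. The largest score is therefore at most about $2\log M$. The full proof is in Appendix D.

## 7 Discussion

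The normal null limit of mHSIC comes from the random order of the observations. To first order, the data enter only through the classical score, shrunk by $\sqrt v$. This shrinkage hides the centring bias up to dimension $n\sqrt{\log n}$ and the selection bias up to $\log M\asymp\sqrt{\log n}$. It hides true dependence by the same factor.

The thresholds are asymptotic, and $\sqrt{\log n}$ is only about $3$ at $n=10^4$. At such sample sizes both the loss of power and the tolerance to selection should be modest. Formula (5) gives a direct check of the centring bias on a given data set, and U-centring removes that bias at the same $O(n^2)$ cost.

## Appendix A. Proof of the limit theorem under independent sampling

We prove Theorem 2. Rescale so that $s=1$, and call the sampling law $P$. For $x>0$, sums over positive integers satisfy

$$\sum_{i<x}i\le x^2,\qquad \sum_{i\ge x}i^{-2}\le\frac2x,\qquad \sum_{i\ge x}i^{-3}\le\frac2{x^2}.$$

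**Step 1: Truncation.** For $L\ge1$ define

$$E_i^L=\{(a,b):|h(a,b)|\le Li,\ \rho(a)^2\le L^2i,\ \rho(b)^2\le L^2i\},\qquad g_i^L=h\,1_{E_i^L},$$

$$\mu_i^L(a)=\mathbb Eg_i^L(a,U),\qquad y_i^L=\frac1i\sum_{j<i}\big(g_i^L(U_i,U_j)-\mu_i^L(U_i)\big).$$

Let $\Omega_L$ be the event that $(U_i,U_j)\in E_i^L$ for all $j<i\le n$. On this event,

$$u_i=y_i^L+\tfrac{i-1}{i}\mu_i^L(U_i).\tag{7}$$

We claim that

$$\mathbb P(\Omega_L^c)\le\frac2{L^2},\qquad \sum_i\mathbb E\mu_i^L(U)^2\le3Q+6,\qquad \sum_i\mathbb E(y_i^L)^4\le38L^2.\tag{8}$$

For the first bound, note that $\rho(U_j)^2\le L^2j$ implies $\rho(U_j)^2\le L^2i$ for all $i>j$. Hence

$$\mathbb P(\Omega_L^c)\le\sum_ii\,\mathbb P(|h|>Li)+\sum_i\mathbb P(\rho^2>L^2i),$$

and each sum is at most $L^{-2}$.

For the second bound, $\mu_i^L(a)=0$ if $\rho(a)^2>L^2i$. Otherwise, apply Cauchy–Schwarz to the two discarded parts of $r(a)$ to get

$$\mu_i^L(a)^2\le3r(a)^2+3L^2i\,\mathbb P(|h(a,U)|>Li)+3\rho(a)^2\,\mathbb P(\rho^2>L^2i).$$

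Integrate over $a$ and sum over $i\le n$, using the two sums just bounded.

For the third bound, $iy_i^L$ is a sum of centred i.i.d. terms given $U_i$. Therefore

$$\mathbb E(y_i^L)^4\le3i^{-2}\,\mathbb E[\rho^4;\rho^2\le L^2i]+16i^{-3}\,\mathbb E[h^4;|h|\le Li].$$

The two terms sum over $i$ to at most $6L^2$ and $32L^2$.

By (7), (8) and Markov's inequality, $\mathbb P(\max_i|u_i|>2L)\le C(1+Q)/L^2$ for every $L\ge1$. Integrating this tail gives

$$\mathbb E\max_i|u_i|\le C\sqrt{1+Q}.\tag{9}$$

**Step 2: Reduction to $L=1$.** We have $E_i^1=\{t\le i\}\subset E_i^L\subset\{t\le L^2i\}$. Conditioning on $U_i$ again,

$$\sum_i\mathbb E(y_i^L-y_i^1)^2\le\sum_i\frac1i\,\mathbb E[h^2;\,i<t\le L^2i]\le1+2\log L .$$

Fix $L$. By (7) and (8), on $\Omega_L$ the Euclidean distance $\|u-y^1\|$ is bounded by a variable with second moment $O(1+Q)=o(v)$. Since $L$ is arbitrary, $\|u-y^1\|=o_P(\sqrt v)$. We now drop the superscript $1$.

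**Step 3: Concentration of the sum of squares.** In the Hilbert space $\bigoplus_{i\le n}L^2(P)$, put

$$F_j(b)=\big(i^{-1}1_{\{j<i\}}\,g_i(\cdot,b)\big)_{i\le n},\qquad F_j^\circ=F_j(U_j)-\mathbb EF_j(U).$$

Then

$$W:=\Big\|\sum_jF_j^\circ\Big\|^2=\sum_i\mathbb E[y_i^2\mid U_1,\dots,U_{i-1}].$$

Orthogonality of martingale differences and (8) give $\mathbb E(\sum_iy_i^2-W)^2\le38$. Moreover,

$$\mathbb EW=\sum_{i\le n}\frac{i-1}{i^2}\big(\mathbb E[h^2;t\le i]-\mathbb E\mu_i^2\big)=v+O(1+Q),$$

because $\sum_{t\le i\le n}(i-1)/i^2=\log_+(n/t)+O(1)$ uniformly in $t\ge1$.

The $F_j^\circ$ are independent and centred, so

$$\operatorname{Var}W\le\sum_j\mathbb E\|F_j^\circ\|^4+4\sum_{j<l}\mathbb E\langle F_j^\circ,F_l^\circ\rangle^2 .$$

The row truncation gives $\|F_j(b)\|^2\le2\min\{1,\rho(b)^2/j\}$. Since $\sum_j\min\{1,x/j\}^2\le3x$, the first sum is at most $C$.

For $j<l$, the vector $F_l^\circ$ is supported on the coordinates $i>l$. The restriction of $F_j^\circ$ to those coordinates is an independent copy of $F_l^\circ$. Also $\mathbb E\|F_l^\circ\|^2\le\sum_{i>l}i^{-2}\le1/l$. Hence

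$$\sum_{j<l}\mathbb E\langle F_j^\circ,F_l^\circ\rangle^2\le\sum_ll\,\big(\mathbb E\|F_l^\circ\|^2\big)^2\le\sum_l\mathbb E\|F_l^\circ\|^2=\mathbb EW .$$

Thus $\operatorname{Var}W=O(v)$. Together with Step 2, this proves $\sum_iu_i^2/v\to1$ in probability.

**Step 4: Martingale central limit theorem.** The conditional mean of $u_i$ given the past is $c_i=\frac1i\sum_{j<i}r(U_j)$, and $\sum_i\mathbb Ec_i^2\le Q$. By (9) and Step 3, the martingale differences $(u_i-c_i)/\sqrt v$ satisfy both hypotheses of the theorem quoted in Section 3.

It remains to treat $\sum_ic_i=\sum_jr(U_j)\sum_{j<i\le n}1/i$. Its variance is at most $\mathbb Er^2\sum_j\log^2(n/j)\le2Q$. Its mean is $(n-\sum_{i\le n}1/i)\,\mathbb Eh$, which equals $D+O(\sqrt Q)$ because $|\mathbb Eh|\le\sqrt{Q/n}$. Hence $\sum_ic_i=D+o_P(\sqrt v)$, and (4) follows. ∎

## Appendix B. Proof of the conditional law

We prove Theorem 3.

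**Step 1: Permutation moments.** Let $w,h$ be symmetric $n\times n$ matrices with zero diagonal, $n\ge4$. The sum $\sum_{i,j}w_{ij}h_{\pi_i\pi_j}$ has

$$\text{mean }\ \frac{(\mathbf 1^\top w\mathbf 1)(\mathbf 1^\top h\mathbf 1)}{n(n-1)},\qquad\text{variance at most }\ C\Big(\frac{\|w\|_F^2\|h\|_F^2}{n^2}+\frac{\|w\mathbf 1\|^2\|h\mathbf 1\|^2}{n^3}\Big).\tag{10}$$

The mean is immediate. For the variance, decompose $h=h_0+h_1+h_2$ orthogonally. Off the diagonal, $h_0$ is constant and $(h_1)_{ab}=x_a+x_b$ with $\sum_ax_a=0$. The matrix $h_2$ has zero row sums. These three spaces are inequivalent irreducible representations of the symmetric group, of dimensions $1$, $n-1$ and $n(n-3)/2$. By Schur orthogonality, the variance equals

$$\frac{\|w_1\|_F^2\|h_1\|_F^2}{n-1}+\frac{2\|w_2\|_F^2\|h_2\|_F^2}{n(n-3)}.$$

Finally, $\|h_1\|_F^2=2\|h_1\mathbf 1\|^2/(n-2)\le2\|h\mathbf 1\|^2/(n-2)$, and likewise for $w$. This gives (10).

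From now on let $h=\Pi/s$, so that $\|h\|_F^2=n^2$ and $\|h\mathbf 1\|^2=n^2Q$. Put $m=D/n\in[-1,1]$. Direct counting gives

$$\mathbb Eh_{\pi_1\pi_2}^2=\frac n{n-1},\qquad \mathbb Eh_{\pi_1\pi_2}h_{\pi_1\pi_3}=\frac{n(Q-1)}{(n-1)(n-2)}.\tag{11}$$

Hence, for any index set $J$ and $i\notin J$,

$$\mathbb E\Big(\sum_{j\in J}h_{\pi_i\pi_j}\Big)^2\le2|J|+\frac{3|J|^2Q}{n}.\tag{12}$$

**Step 2: Proof of (b).** Apply (10) with $w_{ij}=1/(2\max(i,j))$ for $i\ne j$. Then $\|w\|_F^2\le\log n$. Also $(w\mathbf 1)_j\le1+\log(n/j)$, so $\|w\mathbf 1\|^2\le Cn$. Thus $\sum_iu_i$ has mean at least $D/2$ and variance at most $C(\log n+Q)$. By (12), $\mathbb E\|u\|^2\le C(\log n+Q)$.

If $\eta\le z$, then $\sum_iu_i\le D/4$ or $|z|\,\|u\|\ge D/4$. Chebyshev's and Markov's inequalities give (b).

**Step 3: Coupling.** Let $U_1,\dots,U_n$ be i.i.d. uniform indices. Set $\pi_i=U_i$ unless $U_i\in\{\pi_1,\dots,\pi_{i-1}\}$. At such a collision, draw $\pi_i$ uniformly from the unused indices. Then $\pi$ is a uniform permutation. Given the joint past $\mathcal F_{i-1}$, a collision has probability $(i-1)/n$.

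Let $u_i'$ be the row averages formed from the $U_i$, and put $e_i=u_i-u_i'$. By Theorem 2, part (a) follows once we show

$$\sum_ie_i=O_P(\sqrt{1+Q}),\qquad \sum_ie_i^2=O_P(1+Q).\tag{13}$$

Consider first the rows $i>n/2$. Their weight matrix has $\|w\|_F\le1$ and $\|w\mathbf 1\|^2\le n$. Their sum therefore has variance $O(1+Q)$ under both sampling schemes. For the permutation this is (10). For independent sampling it follows from the Hoeffding decomposition, which bounds the variance by $2\|w\|_F^2+4\|w\mathbf 1\|^2\,\mathbb Er^2$. The two means differ by at most $2|m|$. Both sums of squares have mean $O(1+Q)$, by (12) and by $\mathbb Eu_i'^2\le1/i+Q/n$. So these rows satisfy (13), and we assume $i\le n/2$ below.

**Step 4: Linear statistics under the coupling.** For any Hilbert-valued function $f$ on the indices,

$$\mathbb E\Big\|\sum_{j<i}\big(f(\pi_j)-f(U_j)\big)\Big\|^2\le\frac{Ci^2}{n}\,\mathbb E\|f(U)\|^2.\tag{14}$$

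To see this, normalise so that $\mathbb E\|f(U)\|^2=1$. The $j$-th increment vanishes unless there is a collision, so its second moment is at most $4j/n$. Its conditional mean is

$$-\frac1{n-j+1}\sum_{l<j}\big(f(\pi_l)-\mathbb Ef(U)\big),$$

which has $L^2$ norm at most $2\sqrt j/n$. The martingale part of the sum thus has second moment at most $2i^2/n$. The conditional means sum to at most $2i^{3/2}/n\le2i/\sqrt n$ in $L^2$. This proves (14).

**Step 5: Proof of (13).** Put $S_i=\sum_{j<i}h(\cdot,\pi_j)$ and $S_i'=\sum_{j<i}h(\cdot,U_j)$. Then

$$ie_i=\big(S_i(\pi_i)-S_i(U_i)\big)+(S_i-S_i')(U_i).\tag{15}$$

The first term vanishes unless there is a collision. By (12), its second moment is at most

$$\frac{2i}{n}\big(\mathbb ES_i(\pi_i)^2+\mathbb ES_i(\pi_1)^2\big)\le\frac{Ci^2(1+Q)}{n}.$$

The second term has second moment at most $Ci^2/n$, by (14) with $f(b)=h(\cdot,b)$. Hence $\sum_{i\le n/2}\mathbb Ee_i^2\le C(1+Q)$. This gives the second bound in (13) and controls the martingale part of $\sum_ie_i$.

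It remains to bound the conditional means given $\mathcal F_{i-1}$. For the second term of (15), the conditional mean is $\sum_{j<i}(r(\pi_j)-r(U_j))$. By (14), its $L^2$ norm is at most $Ci\sqrt Q/n$. For the first term, the conditional mean is

$$\frac{(i-1)\sum_{j<i}r(\pi_j)-\sum_{j,l<i}h_{\pi_j\pi_l}}{n-i+1}.$$

The numerator has mean $m(i-1)(n-i+1)/(n-1)$, which is at most $i$ in absolute value. Its first part has variance at most $i^3Q/n$. By (10), its second part has variance at most $C(i^2+i^3Q/n)$.

Therefore $\mathbb E\,|\mathbb E[e_i\mid\mathcal F_{i-1}]|\le C\sqrt{1+Q}/n$. Summing over $i$ proves (13), and hence (4).

Finally, (4) gives $\eta=(D/\sqrt v+G_n)/(1+o_P(1))$ with $G_n\xrightarrow{d}\mathcal N(0,1)$. Convergence to a continuous distribution function is uniform. The approximation in (a) therefore holds whether or not $D/\sqrt v$ is bounded. ∎

## Appendix C. Proof of the null distribution and the dimension threshold

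We prove Theorem 6 in Step 1 and Theorem 7 in Steps 2–4.

**Step 1: Random pairing.** Set the diagonals of $A,B$ to zero and rescale so that $s(A)=s(B)=1$. Under $H_0$ we may condition on $A,B$ and take $\Pi_{ab}=A_{ab}B_{\pi_a\pi_b}$ with $\pi$ uniform.

Apply (10) to $A\circ A$ and $B\circ B$, using $\|A\circ A\|_F^2=n^2\kappa(A)$ and $\|(A\circ A)\mathbf 1\|^2\le n^3\kappa(A)$. It shows that $s(\Pi)^2$ has mean $n/(n-1)$ and variance at most $C\kappa(A)\kappa(B)/n$. Thus $s(\Pi)\to1$ in probability.

The mean of $n^{-2}\sum\Pi_{ab}^4$ is $\kappa(A)\kappa(B)\,n/(n-1)$. Hence $\kappa(\Pi)=O_P(\kappa(A)\kappa(B))$, and Lemma 1 gives both claims about $v$.

Put $\omega=1+Q(A)Q(B)/n$. By (10), $n^{-1}\mathbf 1^\top\Pi\mathbf 1$ has mean $D(A)D(B)/(n-1)$ and variance at most $C\omega$. By (11),

$$\frac{\mathbb E\|\Pi\mathbf 1\|^2}{n^2}=\frac n{n-1}+\frac{n\,(Q(A)-1)(Q(B)-1)}{(n-1)(n-2)}\le C\omega .$$

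So the kurtosis hypothesis alone gives

$$D(\Pi)=(1+o_P(1))\beta+O_P(\sqrt\omega),\qquad Q(\Pi)=O_P(\omega).\tag{16}$$

When $\omega=O_P(1)$, Theorem 3(a) and (2) prove Theorem 6. Here we use that $\Phi((1+\epsilon)x-z)-\Phi(x-z)\to0$ as $\epsilon\to0$, uniformly in $x$.

**Step 2: Linearisation of the Gram matrix.** Standardise the coordinates of $X$, which leaves $K_X$ unchanged. Put

$$T_{ab}=\frac{\|X_a-X_b\|^2}{2p},\qquad d_a=\frac{\|X_a\|^2-p}{2p},\qquad G_{ab}=\frac{\langle X_a,X_b\rangle}{p}1_{\{a\ne b\}}.$$

For $a\ne b$ we have $T_{ab}-1=d_a+d_b-G_{ab}$. Rosenthal's inequality gives $\mathbb E(T_{ab}-1)^8=O(p^{-4})$ and $\mathbb Ed_a^4+\mathbb EG_{ab}^4=O(p^{-2})$. In particular $\mathrm{med}^2/(2p)\to1$ in probability. Thus $(K_X)_{ab}=e^{-\hat\gamma T_{ab}}$ with $\hat\gamma\to\gamma$ in probability.

Set $\tau=1-e^{-\hat\gamma}$ and $\nu=\hat\gamma e^{-\hat\gamma}$. Taylor expansion at $T_{ab}=1$ gives

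$$K_X=\big[e^{-\hat\gamma}-\nu(d_a+d_b)\big]_{a,b}+\tau I_n+2\nu\operatorname{diag}(d)+\nu G+R,\tag{17}$$

where $R$ has zero diagonal and $|R_{ab}|\le\hat\gamma^2(T_{ab}-1)^2/2$.

Use the norm $\|N\|_4=(n^{-2}\sum_{a,b}N_{ab}^4)^{1/4}$, which satisfies $\|HNH\|_4\le4\|N\|_4$. We have $\|R\|_4=O_P(1/p)$ and $\|\operatorname{diag}(d)\|_4=O_P(n^{-1/4}p^{-1/2})$. Given $X_a$, row $a$ of $G$ has independent centred entries, so its average has $L^4$ norm $O((np)^{-1/2})$. Hence $\|HGH-G\|_4=O_P((np)^{-1/2})$.

Double centring annihilates the first matrix in (17). Therefore $A=HK_XH$ satisfies

$$\|A-\tau H-\nu G\|_4=o_P(p^{-1/2}).$$

By Chebyshev's inequality, the off-diagonal averages of $pG_{ab}^2$ and $\sqrt p\,G_{ab}$ tend to $1$ and $0$ in probability. Consequently

$$s(A)^2=(1+o_P(1))\Big(\frac{\tau^2}{n^2}+\frac{\nu^2}{p}\Big),\qquad \kappa(A)=O_P(1).$$

**Step 3: The shift.** We have $n^{-1}\operatorname{tr}A=1-n^{-2}\mathbf 1^\top K_X\mathbf 1\to1-e^{-\gamma}$ and $\tau^2/\nu^2\to c$ in probability. Also $0\le A_{aa}\le2$. By (5),

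$$D(A)=-(1+o_P(1))\,n\Big(1+\frac{n^2}{cp}\Big)^{-1/2},\qquad Q(A)=O_P\big(D(A)^2/n\big).$$

The same holds for $B=HK_YH$ with $q$ in place of $p$. Writing $\beta_n=\Delta_n\sqrt{\log n}$, we get $\beta=(1+o_P(1))\beta_n$ and $\omega=O_P(1+\beta_n^2/n)$.

Along indices with $\beta_n\le\sqrt n$, Theorem 6 gives (6). Along the remaining indices, (16) gives $D(\Pi)=(1+o_P(1))\beta_n$ and $Q(\Pi)=O_P(\beta_n^2/n)$. Theorem 3(b) then shows that $\mathbb P(\eta>z)\to1$, and $\Phi(\Delta_n-z)\to1$ as well.

**Step 4: U-centring.** U-centring is linear and bounded in $\|\cdot\|_4$, uniformly in $n$. It annihilates the first three matrices in (17), and it changes $G$ by $O_P((np)^{-1/2})$. The U-centred matrix is therefore $\nu G+o_P(p^{-1/2})$ in this norm, so its kurtosis is $O_P(1)$. Its off-diagonal row sums vanish, so $D=Q=0$. Theorem 6 applies with $\beta=0$. ∎

## Appendix D. Proof of the power formula and the selection threshold

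We prove Theorems 9 and 10. In both, $\log M=O(\sqrt{\log n})$, so $M=n^{o(1)}$. Put $x=\log M+(\log n)^{1/4}$. We suppress the kernel index. The estimates in Steps 1–3 hold simultaneously over the library on an event of probability tending to one.

Write

$$\mu=\mathbb E\xi_1,\quad \theta=\|\mu\|^2,\quad \zeta=\frac{n\theta}{\sigma},\quad \Lambda=\mathbb E\,\xi_1\otimes\xi_1,\quad \Sigma=\Lambda-\mu\otimes\mu,\quad T=\frac1{\sqrt n}\sum_a(\xi_a-\mu).$$

Then $\|\xi_a\|\le4$, $\theta\le\sigma$ and $\|\Sigma\|_{\mathrm{HS}}\le\|\Lambda\|_{\mathrm{HS}}=\sigma$.

**Step 1: Empirical centring.** By the bounded-differences inequality, an average of bounded i.i.d. Hilbert-valued variables lies within $O(\epsilon_n)$ of its mean, where $\epsilon_n=\sqrt{\log n/n}$, except with probability $1/n$. Apply this to $\phi(X)$, $\psi(Y)$, $\xi$, $\xi\otimes\xi$ and $\|\xi\|^2$, and take a union bound over the library.

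Let $\hat\xi_a$ be the empirically centred features, so that $\Pi_{ab}=\langle\hat\xi_a,\hat\xi_b\rangle$ for $a\ne b$. Then $\max_a\|\hat\xi_a-\xi_a\|=O(\epsilon_n)$. The operator $\hat\Lambda=n^{-1}\sum_a\hat\xi_a\otimes\hat\xi_a$ therefore satisfies

$$\|\hat\Lambda-\Lambda\|_{\mathrm{HS}}+|\operatorname{tr}\hat\Lambda-\operatorname{tr}\Lambda|=O(\epsilon_n).$$

The average of the $\hat\xi_a$ differs from that of the $\xi_a$ by the tensor product of the two marginal mean errors. Hence

$$w:=n^{-1/2}\sum_a\hat\xi_a=\sqrt n\,\mu+T+O(\sqrt n\,\epsilon_n^2),\qquad \|T\|=O(\sqrt{\log n}).$$

From the definitions,

$$s^2=\|\hat\Lambda\|_{\mathrm{HS}}^2+O(1/n),\qquad sD=\|w\|^2-\operatorname{tr}\hat\Lambda,\qquad s^2Q\le2\langle w,\hat\Lambda w\rangle+O(1/n).$$

Since $\sigma\ge n^{-o(1)}$, we get $s/\sigma\to1$ and $\kappa\le C/s^2=n^{o(1)}$. Lemma 1 then gives $v/\log n\to1$. Define

$$R_1=\frac{\|T\|^2-\operatorname{tr}\Sigma}{\sigma},\qquad R_2=\frac{\langle\mu,T\rangle}{\sqrt{\theta\sigma}},\qquad R_3=\frac{\langle T,\Lambda T\rangle}{\sigma^2},$$

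with $R_2=0$ if $\theta=0$. Expanding $w$ yields

$$D=(1+o(1))\big(\zeta+(2R_2+o(1))\sqrt\zeta+R_1+O(1)\big),\qquad Q=O(1+\zeta+R_3).\tag{18}$$

**Step 2: Uniform tail bounds.** Suppose first that $T$ is Gaussian with covariance $\Sigma$. We have $\langle\mu,\Sigma\mu\rangle\le\theta\sigma$ and $\operatorname{tr}(\Lambda\Sigma)\le\sigma^2$. The normal and chi-square tail bounds give, except with probability $5e^{-x}$,

$$-2\sqrt x\le R_1\le2x+2\sqrt x,\qquad |R_2|\le\sqrt{2x},\qquad R_3\le1+2\sqrt x+2x.\tag{19}$$

We transfer these bounds by Lindeberg replacement. Each $R_k$ is a polynomial in $T$ of degree at most two, whose linear and quadratic coefficients have operator norm at most $n^{o(1)}$. Let $\chi$ be a smooth step function with transition width one. The third derivative of $\chi\circ R_k$ at a point $y$ has norm at most $n^{o(1)}(1+\|y\|)^3$.

Replace the summands of $T$, one at a time, by centred Gaussian vectors with the same covariance. The first two Taylor terms agree in expectation, and all intermediate sums have bounded sixth moments. Each replacement therefore changes $\mathbb E\chi(R_k)$ by at most $n^{-3/2+o(1)}$.

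Thus (19), with each bound widened by one, holds for the actual $T$ except with probability $5e^{-x}+n^{-1/2+o(1)}$. This is $o(1/M)$, so the widened bounds hold over the whole library.

**Step 3: The conditional rejection probability.** By (18) and (19),

$$D=(1+o(1))\zeta+O(\sqrt{\zeta x}+x),\qquad Q=O(\zeta+x),$$

where $x=O(\sqrt{\log n})$. If $\zeta\le(\log n)^{3/4}$, then $Q=o(v)$ and Theorem 3(a) applies. Otherwise $D=(1+o(1))\zeta$, and Theorem 3(b) gives $\mathbb P_\pi(\eta>z)\to1$. In both cases,

$$\mathbb P_\pi(\eta>z)=\Phi\big(D/\sqrt{\log n}-z\big)+o(1),$$

uniformly over the library. The selected matrix is equivariant, so (2) gives

$$\mathbb P(\eta>z)=\mathbb E\,\Phi\big(D_{\hat\ell}/\sqrt{\log n}-z\big)+o(1).\tag{20}$$

**Step 4: Proof of Theorem 9.** Here $x=o(\sqrt{\log n})$. Hence $D_\ell/\sqrt{\log n}=(1+o(1))\delta_\ell+o(1)$ uniformly in $\ell$. Both assertions follow from (20).

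For $M=1$, we also have $\mathbb ER_1^2\le2+o(1)$ and $\mathbb ER_2^2\le1$. So (18) gives $D=(1+o_P(1))\zeta+O_P(1+\sqrt\zeta)$. This proves the claim about the classical score in Section 6.

**Step 5: Proof of Theorem 10.** Under $H_0$ we have $\zeta=0$. By (18) and (19), $\max_\ell D_\ell\le(2+o(1))x$. Since $x/\sqrt{\log n}\to\lambda$, the upper bound follows from (20).

For the example, the case $\lambda=0$ is covered by Theorem 9, so assume $\lambda>0$. Pair $\ell$ has $\xi_a=X_a^{(\ell)}Y_a\,e$ for a fixed nonzero vector $e$, and $\sigma=\|e\|^2$. Hence

$$R_{1,\ell}=\Big(n^{-1/2}\sum_aX_a^{(\ell)}Y_a\Big)^2-1 .$$

The $M$ normalised sums are independent sums of uniform signs. By the Berry–Esseen theorem, their distribution functions are within $O(n^{-1/2})=o(1/M)$ of $\Phi$. As for independent normal variables, it follows that $\max_\ell R_{1,\ell}=(2+o_P(1))\log M$.

By (18), $D_{\hat\ell}/\sqrt{\log n}\to2\lambda$ in probability. Equation (20) then gives $\mathbb P(\eta>z)\to\Phi(2\lambda-z)$. ∎
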